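# Self-Consistent Path Kernel Machines Always Exist and Can Learn Globally Optimal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by gradient descent can be written as a sum of path kernels centered at the training examples, but the coefficients depend on the query, so the sum is not a kernel machine in the usual sense. We ask whether a network can be exactly the support vector machine of its own path kernel, and what it would then have learned. We show that a training path with this property exists for every architecture, initialization and convex loss. For sufficiently wide two-layer ReLU networks and for matrix factorization, every such path from a small initialization ends near the global minimum value of the weight-decay objective, with an explicit error bound. Ordinary gradient descent has no such guarantee. The price is computational: for general models, finding such a path is PPAD-hard.

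## 1. Introduction

Kernel machines solve convex problems over fixed features, whereas neural networks are valued for finding features of their own. Domingos (2020) challenged this distinction by writing any model learned by gradient flow as a weighted sum of path kernels, and took this as a reason to doubt that deep networks learn representations. As he noted, however, the coefficients in the sum vary with the query. The network is therefore generally not the model that a kernel method would return if it were handed the network's path kernel and training set. Here we ask whether some other training path makes the two coincide. The requirement is circular, since the path determines the kernel, the kernel determines the coefficients, and the coefficients must drive the path. We show that it can always be met, at finite width and in finite time. We then show that in two-layer networks meeting it forces the features to be nearly globally optimal, and that at any depth, with a readout initialized at zero, the learned kernel does at least as well as the initial one on the regularized training objective. A network that really is a path kernel machine can thus come with stronger guarantees of representation learning than one trained in the ordinary way.

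## 2. Self-Consistent Path Kernels

Consider a model $f_w(x)$ with parameters $w\in\mathbb R^d$, and training inputs $x_1,\dots,x_m$. Write $y(w)=(f_w(x_1),\dots,f_w(x_m))$. The labels are absorbed into the loss, which throughout is a convex function $L:\mathbb R^m\to[0,\infty)$ of these outputs. A path from $w_0$ to $w_T$ has the path kernel
$$K(x,x')=\int_0^T\nabla_w f_{w(t)}(x)\cdot\nabla_w f_{w(t)}(x')\,dt.$$
Domingos (2020) showed that gradient flow produces
$$f_{w_T}(x)=f_{w_0}(x)+\sum_{i=1}^m a_iK(x,x_i),\tag{1}$$
where $a_i$ is an average of $-\partial L/\partial y_i$ along the path, taken with weights that depend on $x$.

In general no constants can replace these coefficients. Take $f_w(x_1)=w$ and a query with $f_w(x)=w^2/2$. Gradient flow on the loss $(w-1)^2/2$ from zero gives $w(t)=1-e^{-t}$. If (1) held at both points with the same $a_1$, the time average of $w(t)$ would be $w_T/2$, contradicting strict concavity.

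This difficulty has been discussed by several authors. Courtois et al. (2022) and Guo et al. (2026a,b) extend the formula while retaining coefficients that vary with time or with the query. Chen et al. (2021) move the loss derivative into the kernel, which then ceases to be symmetric. They and Bell et al. (2023) observe that the coefficients are constant if the loss derivative stays constant during training, and this is our starting point. Networks are also known to solve kernel learning problems in certain limits: at infinite width (Jacot et al., 2018; Chen et al., 2021), at infinite time for homogeneous classifiers (Lyu and Li, 2020), and in both limits with weight decay (Lauditi et al., 2025). The kernel in these results is the initial or the final tangent kernel.

We keep the path kernel and change the path. Ordinary training weights each example by its current error. We weight it, from the start, by the error it will have at the end.

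We assume that for each $x$ the function $w\mapsto f_w(x)$ is either continuously differentiable, or locally Lipschitz and definable in an o-minimal structure. This covers the standard architectures, including those with ReLUs. Let $\partial$ denote the Clarke subdifferential, the convex hull of the limits of nearby gradients. We use the following chain rule (Davis et al., 2020, Theorem 5.8): along any Lipschitz curve, for almost every $t$,
$$\frac{d}{dt}f_{w(t)}(x)=g\cdot\dot w(t)\quad\text{for all }g\in\partial f_{w(t)}(x).$$
Statements about time derivatives below hold almost everywhere.

**Definition 1.** A *steady path* with coefficients $a\in\mathbb R^m$ is a Lipschitz curve $w:[0,T]\to\mathbb R^d$, together with a measurable choice $g_x(t)\in\partial f_{w(t)}(x)$ for each $x$, such that
$$\dot w(t)=\sum_{i=1}^m a_i\,g_{x_i}(t).$$
Its path kernel is $K(x,x')=\int_0^T g_x(t)\cdot g_{x'}(t)\,dt$.

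**Definition 2.** A steady path is *self-consistent* if $-a\in\partial L(y(w_T))$.

For continuously differentiable models $g_x$ is the gradient, and $K$ is the kernel above. In all cases $K$ is symmetric and positive semidefinite. We write $\mathcal H_K$ for its reproducing kernel Hilbert space, $\|\cdot\|_K$ for the norm, and $h(X)$ for $(h(x_1),\dots,h(x_m))$.

**Theorem 1.** *For every model, training set, loss, initial point $w_0$ and time $T>0$, a self-consistent path exists. For every such path, (1) holds for all $x$ with the constant coefficients $a_i$, and $h^*=f_{w_T}-f_{w_0}$ is the unique minimizer over $h\in\mathcal H_K$ of*
$$L\big(y(w_0)+h(X)\big)+\tfrac12\|h\|_K^2.$$

**Proof.** On a steady path the chain rule gives $\frac{d}{dt}f_{w(t)}(x)=\sum_i a_i\,g_x\cdot g_{x_i}$, which integrates to (1). It follows that
$$a\cdot\big(y(w_T)-y(w_0)\big)=\int_0^T\|\dot w\|^2dt=\|h^*\|_K^2.\tag{2}$$
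Self-consistency means that
$$L(y(w_T))\le L(y')+a\cdot\big(y'-y(w_T)\big)\quad\text{for all }y'\in\mathbb R^m.\tag{3}$$
For $y'=y(w_0)+h(X)$, the last term equals $\langle h^*,h-h^*\rangle_K$ by the reproducing property. The objective at $h$ therefore exceeds the objective at $h^*$ by at least $\frac12\|h-h^*\|_K^2$.

To prove existence we truncate and smooth the model, since steady paths may blow up or branch. Let $\rho^2=T\,(L(y(w_0))+1)$. Multiply $y$ by a smooth, compactly supported function equal to 1 within distance $\rho+2$ of $w_0$, and convolve with a mollifier of radius $\delta\le1$. The resulting maps $y^\delta$ are smooth, and are bounded and Lipschitz uniformly in $\delta$. Hence a single closed ball $A$ centered at the origin contains all subgradients of $L$ on their ranges.

For $a\in A$, let $w^a$ solve $\dot w=\sum_i a_i\nabla y_i^\delta(w)$ from $w_0$. It exists on $[0,T]$ and depends continuously on $a$. The set-valued map
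$$a\mapsto-\partial L\big(y^\delta(w^a(T))\big)$$
has a closed graph and nonempty convex values in $A$. By Kakutani's theorem it has a fixed point $a^\delta$, whose path we call $w^\delta$. Applying (2) and (3) to the smoothed model, with $y'=y^\delta(w_0)$, gives
$$\int_0^T\|\dot w^\delta\|^2dt\le L(y^\delta(w_0))\le L(y(w_0))+1$$
for small $\delta$. By Cauchy–Schwarz, $w^\delta$ stays within distance $\rho$ of $w_0$, where the truncation has no effect.

Choose a sequence $\delta\to0$ along which $a^\delta\to a$, the uniformly Lipschitz curves $w^\delta$ converge uniformly to $w$, and each $\nabla y_i^\delta(w^\delta(\cdot))$ converges weakly in $L^2$ to a function $g_{x_i}$. The integrated differential equation passes to the limit, so $\dot w=\sum_i a_ig_{x_i}$. Since $\partial L$ has a closed graph, $-a\in\partial L(y(w_T))$.

It remains to check that $g_{x_i}(t)\in\partial y_i(w(t))$. Let $C_\eta(t)$ be the closed convex hull of the subgradients of $y_i$ at points within $\eta$ of $w(t)$. For small $\delta$, the vector $\nabla y_i^\delta(w^\delta(t))$ is an average of such subgradients. The $L^2$ functions taking values in $C_\eta(t)$ form a closed convex set, which is weakly closed, so $g_{x_i}(t)\in C_\eta(t)$ almost everywhere. By upper semicontinuity of the Clarke subdifferential, these sets decrease to $\partial y_i(w(t))$ as $\eta\to0$. For $x$ outside the training set, take $g_x$ to be the subgradient of least norm. ∎

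**Remark 1.** With the squared loss, the final network is exactly the kernel ridge regressor of its own path kernel. With the hinge loss it is exactly the soft-margin support vector machine, and examples whose final margin exceeds 1 have $a_i=0$ and never contribute to an update. The offset $f_{w_0}$ vanishes if the last layer is initialized at zero.

**Remark 2.** Suppose any Lipschitz path satisfies (1) with constant coefficients. Expanding the square and using the chain rule,
$$\int_0^T\Big\|\dot w-\sum_i a_ig_{x_i}\Big\|^2dt=\int_0^T\|\dot w\|^2dt-\|f_{w_T}-f_{w_0}\|_K^2.$$
Among such paths, the steady ones are therefore precisely those whose energy equals the squared norm of the machine they produce.

Theorem 1 makes the coefficients optimal for the kernel. It does not say whether the kernel is any good, and there may be many self-consistent paths. Our main result is that for two-layer networks all of them are good.

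**Theorem 2.** *Let $f_w(x)=\sum_{j=1}^N u_j[v_j\cdot x]_+$, with $x\in\mathbb R^n$ and both layers trained. There is a family of at most $2(2m+1)^n$ nonempty open cones in $\mathbb R^{1+n}$, depending only on $x_1,\dots,x_m$, with the following property. Suppose that $\|w_0\|<1$ and that $w_0$ has a neuron $(u_j,v_j)$ in each cone. Put*
$$\lambda=\frac{\log(1/\|w_0\|)}{2T}.$$
*Then for every loss, every self-consistent path from $w_0$, and every two-layer ReLU network $w'$ of any width, with $Q=\|w'\|^2$,*
$$L(y(w_T))+\lambda\|w_T\|^2\;\le\;L(y(w'))+\lambda\|w'\|^2+\frac{1+Q\log\big(Q/(e\kappa)\big)}{4T}.\tag{4}$$
*The constant $\kappa>0$ depends only on the inputs and on the direction $w_0/\|w_0\|$.*

The proof compares the growth of the weights with two quantities: the correlation of $a$ with the learned network, and its best possible correlation with a single neuron. Reading a dual certificate off growth rates is an idea of Gunasekar et al. (2017), who used it for commuting matrix measurements; see also Woodworth et al. (2020). The first lemma is a version of the normalized margin computation of Lyu and Li (2020). Along a steady path we write $F(t)=a\cdot y(w(t))$.

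**Lemma 1.** *Suppose $f_w$ is positively homogeneous of degree $k$ in a block $\omega$ of its parameters, and let $r=\|\omega\|$. On any interval of a steady path where $r>0$, we have $r\dot r=kF$, and $F/r^k$ is nondecreasing.*

**Proof.** Euler's identity $\omega\cdot\nabla_\omega f=kf$ holds wherever $f$ is differentiable. It extends to Clarke subgradients by limits and convex combinations, so $r\dot r=\omega\cdot\dot\omega=kF$. By the chain rule, $\dot F=\|\dot w\|^2\ge\dot r^2$. Thus
$$\frac{d}{dt}\frac{F}{r^k}=\frac{\dot F-kF\dot r/r}{r^k}=\frac{\dot F-\dot r^2}{r^k}\ge0.\qquad∎$$

On a steady path of a two-layer network the neurons move independently, guided by the function
$$\Phi(v)=\sum_i a_i[v\cdot x_i]_+.$$
Maennel et al. (2018) use these dynamics to approximate the first phase of ordinary training. Here they hold exactly for the whole path. Let $\Gamma=\max_{\|v\|=1}|\Phi(v)|$. Although $|\Phi|$ can have many local maxima on the sphere, we will show that one finite set of starting neurons attains the growth rate $\Gamma$ for every $a$.

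As in Pilanci and Ergen (2020), we index neurons by activation patterns. Let $s\in\{-1,0,1\}^m$ be the sign vector of $(v\cdot x_i)_i$ for some $v\ne0$. Counting the faces of a hyperplane arrangement, there are at most $\sum_{j\le n}2^j\binom mj\le(2m+1)^n$ such vectors. Let $P_s$ be the orthogonal projection onto $\{v: v\cdot x_i=0\text{ whenever }s_i=0\}$. The cones in Theorem 2 are
$$O_s^\pm=\Big\{(u,v):\ \pm u>\|v\|,\quad s_i\,x_i\cdot P_sv>\|x_i\|\,\|v-P_sv\|\ \text{ whenever }s_i\ne0\Big\}.$$
They are open. They are nonempty because we can take $v$ with sign vector $s$ and $|u|$ large. Choose one initial neuron in each cone, and let $\kappa$ be the least value of $(|u_j|-\|v_j\|)^2/(2\|w_0\|^2)$ among those chosen.

**Lemma 2.** *For every $a$, every steady path from $w_0$ satisfies $\|w_T\|^2\ge\kappa\|w_0\|^2e^{2\Gamma T}$.*

**Proof.** If $\Gamma=0$ then $F=0$, the path is constant by (2), and the claim holds because $\kappa\le1$. Otherwise, negating $a$ and all the $u_j$ if necessary, assume $\Phi(v^*)=\Gamma$ for a unit vector $v^*$. Let $s$ be its sign vector, and put $P=P_s$,
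$$\zeta=\sum_{i:\,s_i=1}a_ix_i,\qquad\psi(v)=\zeta\cdot v+\sum_{i:\,s_i=0}a_i[v\cdot x_i]_+.$$
Then $\Phi=\psi$ on the open set $D=\{v: s_i\,v\cdot x_i>0\text{ whenever }s_i\ne0\}$, which contains $v^*$.

Maximality of $v^*$ has two consequences. On the range of $P$ we have $\psi(v)=P\zeta\cdot v$, so the Lagrange condition gives $P\zeta=\Gamma v^*$. For $\xi\in\ker P$ and small $\eta>0$,
$$\Gamma+\eta\,\psi(\xi)=\Phi(v^*+\eta\xi)\le\Gamma\sqrt{1+\eta^2\|\xi\|^2},$$
so $\psi(\xi)\le0$.

Follow the chosen neuron $(u,v)$ that starts in $O_s^+$. It obeys
$$\dot u=\Phi(v),\qquad\dot v=u\sum_i a_i\sigma_ix_i,$$
where $\sigma_i(t)\in[0,1]$ equals 1 if $v\cdot x_i>0$ and 0 if $v\cdot x_i<0$. Since $v\cdot\dot v=u\dot u$, the quantity $\Delta=u^2-\|v\|^2>0$ is conserved, and $u$ stays positive. Write $\xi=v-Pv$, and note that $\xi\cdot x_i=v\cdot x_i$ when $s_i=0$. As long as $v\in D$,
$$P\dot v=u\,\Gamma v^*,\qquad\frac12\frac{d}{dt}\|\xi\|^2=u\,\psi(\xi)\le0.$$
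So for $s_i\ne0$ the quantity $s_ix_i\cdot Pv$ increases while $\|\xi\|$ does not, and
$$s_i\,x_i\cdot v(t)\ge s_i\,x_i\cdot Pv(0)-\|x_i\|\,\|\xi(0)\|>0.$$
This bound is uniform in $t$, so $v$ never leaves $D$.

Now let $z=v\cdot v^*$ and $E=z+\sqrt{z^2+\Delta}$. We have $\dot z=\Gamma u\ge\Gamma\sqrt{z^2+\Delta}$, and hence $\dot E\ge\Gamma E$. Since $E$ increases with $z$ and $|z|\le\|v\|$, we also have $u-\|v\|\le E\le u+\|v\|$. Therefore
$$\|w_T\|^2\ge\tfrac12E(T)^2\ge\tfrac12\big(u(0)-\|v(0)\|\big)^2e^{2\Gamma T}.\qquad∎$$

**Proof of Theorem 2.** Any network $w'$, of any width, satisfies
$$|a\cdot y(w')|\le\Gamma\sum_j|u'_j|\,\|v'_j\|\le\tfrac12\Gamma\|w'\|^2.\tag{5}$$
Euler's identity gives $\frac{d}{dt}\|w\|^2=4F$, so by (5) and Grönwall's inequality the path never reaches the origin. Let $R=\|w_T\|^2$. By Lemma 1 with $k=2$,
$$\log\frac{R}{\|w_0\|^2}=4\int_0^T\frac{F}{\|w\|^2}\,dt\le\frac{4T\,F(T)}{R}.$$
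Since $\log(1/\|w_0\|^2)=4T\lambda$, this and Lemma 2 say that
$$F(T)\ge\lambda R+\frac{R\log R}{4T},\qquad\frac\Gamma2\le\lambda+\frac{\log(R/\kappa)}{4T}.$$
By (3) and (5), $L(y(w_T))\le L(y(w'))+\Gamma Q/2-F(T)$. Substituting,
$$L(y(w_T))+\lambda R\le L(y(w'))+\lambda Q+\frac{Q\log(R/\kappa)-R\log R}{4T}.$$
The inequalities $Q\log R\le Q\log Q+R-Q$ and $R-R\log R\le1$ now give (4), with $0\log0=0$. ∎

**Remark 3.** Independent Gaussian neurons meet all the cones with probability at least $1-2(2m+1)^n(1-p)^N$, where $p>0$ is the least Gaussian measure of a cone. This event does not depend on the labels, the loss, the scale of $w_0$ or the desired accuracy. On it, fix $\lambda>0$ and rescale so that $\|w_0\|=e^{-2\lambda T}$. Every self-consistent network is then within $O(1/T)$ of the infimum of the weight-decay objective over all widths, although no weight decay is applied.

**Remark 4.** If $w'$ has zero loss, (4) gives
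$$\|w_T\|^2\le Q+\frac{1+Q\log\big(Q/(e\kappa)\big)}{2\log(1/\|w_0\|)}$$
for every $T$, and the loss is $O(1/T)$ for fixed $w_0$. Let $T\to\infty$, and then let $w_0\to0$ along a ray. Every limit point has minimum norm among the zero-loss networks of all widths.

**Remark 5.** Inequality (4) also holds for matrix factorization, $f_U(x)=\operatorname{tr}(xUU^\top)$, with symmetric $n\times n$ inputs, the Frobenius norm, and any $U_0$ of rank $n$. Put $S=\sum_i a_ix_i$, and let $\Gamma$ be twice its largest eigenvalue. Then $a\cdot y(U')\le\Gamma\|U'\|^2/2$. The steady path is $U(t)=e^{2tS}U_0\ne0$, and projecting on a top eigenvector of $S$ gives Lemma 2 with $\kappa=\sigma_n(U_0)^2/\|U_0\|^2$, where $\sigma_n$ is the $n$th singular value. The rest of the proof is unchanged. Since $\|U\|^2$ is the nuclear norm of $UU^\top$, the limit in Remark 4 yields a positive semidefinite solution of minimum nuclear norm, for arbitrary measurements.

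At greater depth we can compare the learned kernel with the initial one. The next result allows any backbone and places no limit on how far its features move.

**Theorem 3.** *Let $f_w(x)=u\cdot\phi_\theta(x)$, with $w=(u,\theta)$ and $w_0=(0,\theta_0)$. Every self-consistent path satisfies*
$$L(y(w_T))+\tfrac12\|f_{w_T}\|_K^2\le\min_{u'}\Big\{L\big(y(u',\theta_0)\big)+\frac{\|u'\|^2}{2T}\Big\}.$$

The right side is the optimum of the problem in Theorem 1 when the tangent kernel is frozen at its initial value.

**Proof.** Let $G(t)=\sum_i a_i\phi_{\theta(t)}(x_i)$. It is continuous, $\dot u=G$, and $F=u\cdot G$. Suppose $G(0)\ne0$. Then $u(t)=tG(0)+o(t)$, so $F/\|u\|\to\|G(0)\|$ as $t\to0$. Since $F$ is nondecreasing, $F>0$ and hence $u\ne0$ on $(0,T]$. Lemma 1 with $k=1$ gives
$$\|G(t)\|\ge F/\|u\|\ge\|G(0)\|.$$
By (2), $F(T)=\|f_{w_T}\|_K^2\ge T\|G(0)\|^2$, which also holds if $G(0)=0$. Now (3) gives
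$$L(y(w_T))-L(y(u',\theta_0))\le u'\cdot G(0)-F(T)\le\frac{\|u'\|^2}{2T}+\frac T2\|G(0)\|^2-F(T)\le\frac{\|u'\|^2}{2T}-\frac{F(T)}2.\qquad∎$$

**Remark 6.** In particular, if the initial features can fit the data, the loss is $O(1/T)$. This fails for ordinary gradient flow. Take $f_w(x_1)=u_1(1+\theta)$ and $f_w(x_2)=u_2[1-\theta]_+$, start at zero, and use half the squared error with labels $(10,\eta)$. For $\eta=0$ we have $u_2=0$ and $u_1^2=(1+\theta)^2-1$, so $\theta$ reaches 1 at positive speed, when $f_w(x_1)=2\sqrt3<10$. By continuous dependence it also does so for small $\eta>0$. Afterwards $\dot\theta=(10-f_w(x_1))u_1$ stays positive. The second feature remains zero, and the loss never falls below $\eta^2/2$.

For a linear model, a self-consistent path is a straight line ending at the result of one implicit gradient step, and finding it is a convex problem. The same is true of finding it for matrix factorization from $U_0=\epsilon I$: self-consistency is then the optimality condition for minimizing $L^*(-a)+\frac{\epsilon^2}{4T}\operatorname{tr}e^{4TS}$, where $L^*$ is the convex conjugate. In general, however, the problem is as hard as finding Brouwer fixed points.

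**Theorem 4.** *It is PPAD-hard to approximate, to a precision given in binary, the coefficients of some self-consistent path. This holds with the Huber loss and $T=1$, for models that are a quadratic polynomial in $w$ plus a ReLU circuit in $w$.*

**Proof.** We reduce from the following PPAD-hard problem (Chen et al., 2009; Etessami and Yannakakis, 2010). Given a rational $\epsilon>0$ and a circuit of rational affine maps and ReLUs computing $B:\mathbb R^m\to[-1,1]^m$, find $a$ with $\|B(a)-a\|_\infty\le\epsilon$.

Compute from the circuit a Lipschitz bound $\Lambda\ge1$ for $B$ in the sup norm, and take an integer $M$ with $M^2\ge8m\Lambda$. The parameters are $(\theta,v)\in\mathbb R\times\mathbb R^m$, initially zero. Write $\tau=\theta/M^3$ and $q=v/M$. On $m+1$ inputs define
$$f_w(x_0)=M^6\tau,\qquad f_w(x_i)=2M^2(1-\tau)q_i-B_i(q)\quad(1\le i\le m).$$
Give $x_0$ the label $2M^6+1$ and the other inputs the label 0. Under the Huber loss, self-consistency says that each coefficient is the label minus the final output, clipped to $[-1,1]$. With $a=(a_1,\dots,a_m)$, the path satisfies
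$$\dot\tau=a_0-2M^{-4}\,a\cdot q,\qquad\dot q=2(1-\tau)a-M^{-2}\sum_i a_i\xi_i,\qquad\xi_i\in\partial B_i(q).$$

While $|\tau|\le2$ we have $\|\dot q\|_\infty\le7$, so $\|q\|_\infty\le7$ and $|\dot\tau-a_0|\le14m/M^4<1$. Hence $|\tau|<2$ on all of $[0,1]$, which forces $a_0=1$. Integrating,
$$|\tau(t)-t|\le14m/M^4,\qquad\|q(1)-a\|_\infty\le29m\Lambda/M^2.$$
The final outputs therefore satisfy
$$|f_{w_T}(x_i)+B_i(a)|\le196m/M^2+29m\Lambda^2/M^2\le225m\Lambda^2/M^2.$$
Clipping is nonexpansive and fixes $B_i(a)$, so $\|B(a)-a\|_\infty\le225m\Lambda^2/M^2$. An $M$ with polynomially many bits makes this at most $\epsilon/2$. Any vector within $\epsilon/(2+2\Lambda)$ of $a$ then solves the given problem. ∎

## 3. Discussion

Being a path kernel machine does not prevent a network from learning representations. In Theorem 2, a finite set of neurons is fixed before the labels are seen, and training carries it as close as desired to the optimal value over all neurons and all widths. Such optima adapt to low-dimensional structure (Bach, 2017), and on some distributions need far fewer examples than the initial tangent kernel (Wei et al., 2019). Yet each network along this sequence is exactly a kernel machine, with constant coefficients that solve a convex problem. The learning of features takes place in the construction of the kernel.

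Ordinary gradient flow lacks these guarantees. Gunasekar et al. (2017) conjectured that it finds minimum nuclear norm solutions from small initializations, and Li et al. (2021) refuted this. Remark 5 shows that the conjectured conclusion does hold for self-consistent paths. In two-layer ReLU networks, gradient flow from a small initialization can select an interpolant that does not have minimum norm (Chistikov et al., 2023), or fail to interpolate despite overparameterization (Boursier and Flammarion, 2025). The closest positive result we know is that of Chizat and Bach (2020), which concerns exponentially tailed losses at infinite width and assumes that the dynamics converge. Theorem 2 concerns a different path, but holds at finite width and finite time, for every convex loss, with an explicit error. The variation of the coefficients in Domingos's formula is thus more than a technicality, since removing it can change what is learned.

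Our results establish existence and optimality, and do not supply a general training algorithm. Finding the approximate stationary points that gradient descent finds on a bounded polytope lies in PPAD ∩ PLS (Fearnley et al., 2023). By Theorem 4, self-consistency cannot be efficiently reduced to that task unless PPAD ⊆ PLS. The hard models are artificial, however, and there are only $m$ unknowns however large the network is. Whether these can be found efficiently for standard architectures is open.

The width required by Theorem 2 may be exponential in the input dimension, and the theorem is limited to two layers. Lemma 1 holds at any depth, so what is missing for deeper networks is a counterpart of Lemma 2: an initialization from which, whatever the coefficients, some part of the network grows at the best possible rate.
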